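# PExact ≠ Exact for Proper Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavinsky and Owshanko proved that the same classes are efficiently learnable whether counterexamples come from an unknown order (OExact), an unknown distribution (PExact), an adaptive adversary (Exact), or an adversary that knows the learner's coin tosses in advance (offline-Exact). We ask what remains of this theorem when the learner must be proper. We show that proper PExact learning equals proper Exact learning if and only if NP ⊆ BPP.

We also show that the other two equalities fail for proper learning, under standard assumptions. In particular, randomized proper Exact learners cannot in general be made deterministic, even with non-uniform advice.

## 1 Introduction

In Angluin's Exact model [1] an adversary answers each equivalence query. In Bshouty's PExact model [7] the counterexample is drawn from a fixed distribution that the learner does not know. Bshouty, Jackson and Tamon [8] proved the two models equivalent for deterministic learners. Gavinsky and Owshanko [11] extended this to randomized learners, and added the OExact and offline-Exact models to the equivalence.

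The algorithm of [11] runs many copies of a learner and submits their majority vote. It therefore destroys *properness*, the property that every hypothesis belongs to the class being learned. We ask whether this loss can be avoided. The answer is that, under standard assumptions, it cannot be avoided in any of the three equalities. For unrestricted hypotheses, [11] gives

$$\text{offline-Exact}=\text{Exact}=\text{PExact}=\text{OExact},$$

while for proper learning we obtain

$$\text{offline-Exact}\ \overset{\Rightarrow}{\not\Leftarrow}\ \text{Exact}\ \overset{\Rightarrow}{\not\Leftarrow}\ \text{PExact}\ \overset{\Rightarrow}{\not\Leftarrow}\ \text{OExact}.$$

Our main result is that the middle separation holds *if and only if* NP ⊄ BPP (Theorem 10). We give a class that is properly learnable with seven PExact queries, and is NP-hard to learn properly in the Exact model. The reason is that an adversary's preferences among counterexamples may be cyclic, while a distribution's may not.

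The left separation holds if subexponentially hard one-way functions exist and the polynomial hierarchy does not collapse (Theorem 13). The adaptive adversary acts as the prover of an interactive proof, whereas the offline adversary sees all the challenges beforehand.

The right separation holds under the SXDH assumption on bilinear groups (Theorem 17). An order reveals which of two random sets is larger, even when samples from the sets do not.

Some assumption is needed in all three cases, since NP ⊆ BPP makes the four proper models coincide (Theorem 6). Without assumptions, we show that restricting the hypotheses can open an almost quadratic gap between the numbers of PExact and Exact queries (Theorem 7). The majority vote of [11], run with enough copies, loses only a constant factor in this measure.

Proper learning from random counterexamples was studied by Angluin and Dohrn [3], and recently by Braverman et al. [6] for the wider family of symmetric teachers. There the teacher's rule is fixed independently of the target, and the learner is designed for that rule. Even singletons then separate random from adversarial counterexamples, by counting queries. In the PExact model the distribution is unknown and may depend on the target, and Lemma 5 shows that counting queries cannot give a superpolynomial separation. To our knowledge, no two of the four proper models had been separated before. We credit the techniques we borrow where they are used.

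## 2 Preliminaries

A *class* is a language $C\in\mathrm{NP}$ of representations. From a representation $r$ one can compute in polynomial time an arity $n\le |r|$ and a circuit on $\{0,1\}^n$. The set accepted by this circuit is the concept of $r$.

The learner is given $n$ and $s$, and the target $t$ has a representation in $C$ of arity $n$ and length at most $s$. The learner is *proper* if all its hypotheses belong to $C$. A *counterexample* to a hypothesis $h$ is a point $x$ with $h(x)\ne t(x)$. It is *positive* if $t(x)=1$ and *negative* otherwise.

An ***Exact*** teacher returns a counterexample of its choice, and says "Equivalent" if there is none. It has unlimited power and sees all the coins tossed so far.

An ***offline-Exact*** teacher also sees the coins that will be tossed later.

A ***PExact*** teacher fixes nonnegative weights $D(x)$ in advance, and returns a counterexample with probability proportional to its weight. It says "Equivalent" if the counterexamples have total weight zero.

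An ***OExact*** teacher fixes an ordered subset $S$ of the domain in advance, and returns the first counterexample in $S$. It says "Equivalent" if $S$ contains none.

A class is *properly learnable* in a model if some proper learner, for every target and every teacher, hears "Equivalent" within $\mathrm{poly}(n,s)$ steps with probability at least $2/3$. Repetition raises the confidence. For proper learning we have

$$\text{offline-Exact}\Rightarrow\text{Exact}\Rightarrow\text{PExact}\Rightarrow\text{OExact}.\tag{1}$$

The first two implications are immediate. The third is Lemma 2 of [11], which does not change the learner.

We need four known results. PH denotes the polynomial hierarchy.

**Theorem 1 (Stockmeyer [19], Zachos [21])** *Let $N(x)$ count the strings $r$ of polynomial length for which $(x,r)$ satisfies a fixed NP predicate. A deterministic polynomial-time algorithm with an oracle in PH computes a number $\tilde N(x)$ with $N(x)\le\tilde N(x)\le2N(x)$. Moreover, if* NP ⊆ BPP *then* PH ⊆ BPP.

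**Theorem 2 (Lund et al. [15])** *Unsatisfiability has an interactive proof of the following form. On input $\varphi$ there are $d=\mathrm{poly}(|\varphi|)\ge|\varphi|$ rounds. In round $i$ the verifier sends a uniform $b_i\in\{0,1\}^d$ and the prover answers $a_i\in\{0,1\}^d$. Acceptance is a polynomial-time predicate of $\varphi$ and the transcript. If $\varphi$ is unsatisfiable, some deterministic prover $P_\varphi$ is always accepted. Otherwise every prover is accepted with probability at most $1/3$.*

A one-way function is *subexponentially hard* if, for some $\gamma>0$ and all large $k$, circuits of size $2^{k^\gamma}$ invert it on $k$-bit inputs with probability at most $2^{-k^\gamma}$.

**Theorem 3 (Rompel [18])** *If such a function exists, then there are a signature scheme and a constant $0<\epsilon\le1$ with the following property for all large security parameters $k$. No circuit of size $2^{k^\epsilon}$, given the public key and a signing oracle for messages of at most $k$ bits, signs a new message with probability $1/10$ or more.*

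For the last result, an efficient generator on input $1^k$ outputs groups $G_1,G_2,G_T$ of a $k$-bit prime order $p$. It also outputs generators $g_1,g_2$ and an efficient nondegenerate pairing $e:G_1\times G_2\to G_T$. Group elements have unique, efficiently recognizable encodings. We put $g_T=e(g_1,g_2)$ and write $[a]_i=g_i^a$, entrywise for vectors and matrices. The *SXDH assumption* says that the decisional Diffie–Hellman problem is hard for polynomial-size circuits in both $G_1$ and $G_2$.

**Theorem 4 (matrix Diffie–Hellman, see [5])** *Assume SXDH. Let $i\in\{1,2\}$, let $m,q\le\mathrm{poly}(k)$, and let $Y\subseteq\mathbb Z_p^m$ be a subspace with a known basis. The following are computationally indistinguishable when given in the form $[\cdot]_i$:*

- *$q$ independent uniform vectors of $Y$;*
- *$q$ independent uniform multiples of one uniform vector of $Y$.*

## 3 The Learning Algorithm

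We first turn a proper OExact learner into a proper offline-Exact learner, assuming NP ⊆ BPP. This follows the known route from Angluin's approximate fingerprints [2] to learning with oracles in PH [10, 12, 14]. What has to be checked is that a randomized learner facing only ordered teachers already rules out fingerprints.

**Lemma 5** *Let $T\subseteq H$ be sets of concepts on a finite domain. Suppose that $A$ learns every target in $T$ in the OExact model with probability at least $2/3$, using at most $q\ge2$ queries from $H$. Let $V$ be a nonempty multiset of targets. Call a pair $(x,b)$* common *if at most a $1/(2q)$ fraction of $V$ differs from $b$ at $x$. Then some $h\in H$ agrees with all common pairs.*

**Proof:** Suppose not. Order the domain, and run $A$ for at most $q$ queries. Answer each hypothesis in $H$ by the first common pair that it contradicts, and stop if $A$ leaves $H$.

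For $t\in V$, let $S_t$ be the set of points $x$ for which $(x,t(x))$ is common, with the inherited order. Fix the coins of $A$. At most $q$ pairs are returned, so at least half of $V$ agrees with all of them. For each such $t$, every returned point is the first counterexample in $S_t$. The run is therefore the OExact run with target $t$ and set $S_t$, and it fails. Averaging over the coins, $A$ fails on some $(t,S_t)$ with probability at least $1/2$, a contradiction. ■

Any counterexample to this $h$ eliminates more than a $1/(2q)$ fraction of $V$. So, ignoring running time, a deterministic Exact learner needs at most

$$2q\ln|T|+1\tag{2}$$

queries from $H$. Figure 1 implements this learner with approximate counts.

```
ALG
1. P ← ∅
2. Repeat
3.    Let V be the representations in C of arity n and length ≤ s that
      agree with P. Let N = |V|, and let N(x,b) count those that differ
      from b at x. Call (x,b) marked if Ñ(x,b) ≤ Ñ/(4q).
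4.    Use the oracle to find h ∈ C of arity n and length ≤ q that agrees
      with all marked pairs, together with an NP witness for h ∈ C.
      Halt if the witness is invalid.
5.    Ask EQ(h). If the answer is "Equivalent", return h.
      Otherwise add the labeled counterexample to P.
```

Figure 1: The proper learner

**Theorem 6** *If* NP ⊆ BPP, *then the four models have the same properly learnable classes.*

**Proof:** By (1), it suffices to start from a proper OExact learner. Let $q=q(n,s)\ge\max(s,2)$ bound its running time, and run ALG with the estimates of Theorem 1.

A marked pair has $N(x,b)\le N/(2q)$. By Lemma 5, the hypothesis required in step 4 exists. Prefix search with an oracle in PH finds it.

A labeled counterexample $(x,b)$ is unmarked, so $N(x,b)>N/(8q)$. The target stays in $V$, and initially $N<2^{s+1}$. Hence ALG receives at most $8q(s+1)$ counterexamples, however they are chosen.

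All oracle questions have length at most some $\ell=\mathrm{poly}(n,s)$. Answer them by a BPP algorithm with error $2^{-\ell-3}$, using the same random string for all of them. With probability at least $3/4$ this string is correct for every question of length at most $\ell$. In that case ALG succeeds against every teacher, including one that knows the string. ■

The factor $\ln|T|$ in (2) cannot be replaced by a constant.

**Theorem 7** *For every $L$ there are sets $T\subseteq H$ with $|T|=L^L$ such that learning $T$ with hypotheses from $H$ takes $O(L\log L)$ PExact queries and $\Omega(L^2)$ Exact queries.*

**Proof:** Take an $L\times L$ grid, where cell $(i,j)$ holds two points, $(i,j,0)$ and $(i,j,1)$. A target is the union of one cell $(i,g_i)$ from each row. The set $H$ consists of the targets and all sets that *split* some cell, that is, contain exactly one of its two points.

For the lower bound choose $g$ uniformly. A *probe* of $(i,j)$ tests whether $g_i=j$. If a hypothesis splits a cell, the teacher probes the first such cell and returns its misclassified point. Otherwise it probes the cells of the hypothesis in order, and returns a point of the first one that fails. So the answers are determined by the probes, and each query causes at most one failed probe. Success requires that all target cells be probed.

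Fix the learner's coins, and continue probing arbitrarily if the learner stops early. Let $X_i$ be the number of distinct cells of row $i$ probed before $(i,g_i)$. The vector $(X_i)$ determines all probe results, and hence $g$. It is therefore uniform on $\{0,\dots,L-1\}^L$. Thus $\sum_iX_i\ge L^2/4$ with probability $1-o(1)$.

For the upper bound, call a row *known* once a point of its target cell has been returned. Let $K$ be the current union of the target cells of known rows. Give row $i$ the weight $D(i,g_i,1)$. A phase picks a uniform unknown row $i$ and has two parts.

First, for $j=1,2,\dots$, submit $K\cup\{(i,j,0)\}$ until $(i,j,0)$ is returned, and stop as soon as row $i$ is known. Every other answer makes a new row known, so this takes at most $2L$ queries.

Second, submit $K\setminus\{(i,g_i,1)\}$ for $4L$ queries. While some unknown row weighs at least as much as row $i$, each query ends the run or makes a new row known with probability at least $1/2$. By Chernoff's inequality, the run ends or all such rows become known, except with probability $e^{-L/4}$.

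With probability at least $1/2$, these rows and row $i$ make up at least half of the rows that were unknown. So $O(\log L)$ phases suffice with probability $2/3$, after which the learner submits $K$. ■

## 4 Handling the PExact Model

In a proper class every hypothesis is also a possible target. We deal with this once, for all three separations.

A *game* has a language $I\in\mathrm{NP}$ of *instances*. Each string $z$ has a set of *moves*, and each move $y$ has a set $E_z(y)$ of *replies*. Moves and replies have length polynomial in $|z|$ and are recognizable in polynomial time. Every $z\in I$ must have a move with no replies.

A *player* is a probabilistic polynomial-time algorithm that is given $z$ and submits moves. A teacher from one of the four models answers, treating $E_z(y)$ as the set of counterexamples. The player *wins* when it hears "Equivalent". The game is *easy* in a model if some player wins with probability at least $2/3$, for every $z\in I$ and every teacher.

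The *class of the game* consists of the empty concept of each arity and the concepts

$$c_{z,y}=\{(z,*)\}\cup\{(z,u):u\in E_z(y)\},\qquad z\in I,\ y\text{ a move}.$$

Here $*$ is a special symbol, and the pairs are encoded as strings of a length $n=\mathrm{poly}(|z|)$. The representation is $(z,y)$, padded to length at least $n$. For every $z\in I$, the class contains $t_z=\{(z,*)\}$.

The game is *traceable* if a deterministic polynomial-time algorithm, given $z$ and one reply $u\in E_z(y)$, learns the target $c_{z,y}$ from arbitrary counterexamples. Its hypotheses must have the form $c_{z,y'}$.

**Lemma 8** *(a) If a traceable game is easy in the Exact, PExact or OExact model, then its class is properly learnable in that model.*

*(b) If the class of a game is properly learnable in the offline-Exact, Exact or PExact model, even with membership queries, then the game is easy in that model.*

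**Proof:** (a) The learner submits the empty concept. A counterexample is positive and reveals $z$. If it has the form $(z,u)$, the learner traces the target.

Otherwise it runs the player, submitting $c_{z,y}$ for each move $y$. A negative counterexample $(z,u)$ has $u\in E_z(y)$, and $u$ is passed to the player. At the first positive counterexample the learner traces the target. So it fails only if all the player's moves receive negative counterexamples.

As long as they are negative, these answers can be coupled with the replies of a game teacher of the same model:

- For Exact, take a teacher that imitates the real one up to its first other answer.
- For OExact, restrict the order to the points $(z,u)$ outside the target.
- For PExact, restrict the weights to those points. Conditioned on being negative, a counterexample is drawn according to the restricted weights.

If the learner fails, then every move of the coupled player received a reply, so the player lost. This has probability at most $1/3$.

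(b) The player runs the learner on the target $t_z$, and answers membership queries itself. The counterexamples to $c_{z,y}$ are exactly the points $(z,u)$ with $u\in E_z(y)$, so this hypothesis becomes the move $y$. Any other hypothesis of the class contains no point $(z,\cdot)$, and the player answers it by $(z,*)$.

These answers are legal in the Exact and offline-Exact models. In the PExact model they are the answers of the following teacher: $(z,u)$ has the weight of $u$, the point $(z,*)$ has weight $1$, and all other points have weight $0$. ■

We now define the *parabola game*. An instance is a satisfiable circuit $\varphi$ on $m$ inputs with $\varphi(0^m)=0$, together with an irreducible polynomial defining $F=\mathrm{GF}(3^m)$. View $\{0,1\}^m$ as a subset of $F$, and let $W\subseteq F\setminus\{0\}$ be the set of satisfying assignments. There are three kinds of moves:

- a *point* $u\in F^2$, whose only reply is $u$;
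- a *curve* $v\in F^2$, whose replies are $v+(w,w^2)$ for $w\in W\cup\{0\}$;
- a *solution* $w\in W$, which has no replies.

As in Rabin's reduction from factoring to square roots [17], the player knows one reply to a random question and profits from any other. Here the teacher even knows which reply the player has. A fixed distribution still cannot always return it.

**Lemma 9** *The parabola game is traceable with two queries, and is easy in the PExact model with four moves.*

**Proof:** To trace from $u$, submit the point $u$. A counterexample gives a second reply $u'$ of the target, which must then be a curve $v$. Write $u=v+(w,w^2)$ and $u'=v+(w',w'^2)$, with $w\ne w'$. Then

$$u-u'=\big(w-w',\ (w-w')(w+w')\big).$$

This gives $w-w'$ and $w+w'$, and hence $w$ and $v$. Submit the curve $v$.

The player submits three independent uniform curves. If some curve $v$ gets a reply $u\ne v$, the first coordinate of $u-v$ is a solution, and the player submits it.

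Let $\pi(v)$ be the probability that the answer to the curve $v$ is anything other than $v$. Fix $w\in W$ and put $a=(w,w^2)$. Since the characteristic is 3, $F^2$ splits into triples $\{v,v+a,v+2a\}$. We claim that $\pi$ sums to at least 1 on each triple.

If some member $x$ has weight zero, then $\pi(x)=1$. Otherwise let $\Delta$ be the total weight of the triple. Since $x+a$ is a reply to the curve $x$, each member $x$ satisfies

$$\pi(x)\ge\frac{D(x+a)}{D(x)+D(x+a)}\ge\frac{D(x+a)}{\Delta}.$$

Summing over the triple proves the claim. So a uniform curve gives a solution or "Equivalent" with probability at least $1/3$. The player wins with probability at least $1-(2/3)^3>2/3$. ■

**Theorem 10** *For proper learning, PExact = Exact if and only if* NP ⊆ BPP.

**Proof:** One direction is Theorem 6. For the other, Lemmas 8(a) and 9 show that the class of the parabola game is properly PExact learnable, with at most $1+4+2=7$ queries. If it is properly Exact learnable, Lemma 8(b) gives a player for the Exact model.

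Run this player against the teacher that replies $u$ to the point $u$ and $v$ to the curve $v$. These replies require no knowledge of $W$, and the player can win only by submitting a solution. So, given any satisfiable circuit, we test $0^m$, construct $F$, and run the player. This finds a satisfying assignment in probabilistic polynomial time, and NP ⊆ BPP follows. ■

Membership in this class is an NP condition, because $\varphi$ must be satisfiable. The same proof gives two variants in which membership is decidable in polynomial time. First, $\varphi$ may range over the instances of a hard *total* NP search problem. Second, assuming only NP ⊄ BPP, the targets may be the concepts of solution moves, and the hypotheses may be those of the class with the satisfiability condition dropped.

## 5 Handling the Offline Model

We would like the learner to act as the verifier of Theorem 2, while the teacher tries to prove that a satisfiable formula is unsatisfiable. A hypothesis cannot see earlier answers, so the learner could simply invent a transcript in which the teacher loses. We prevent this with signatures, which were brought into hardness of learning by Angluin and Kharitonov [4].

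An instance of the *proof game* is $(\varphi,1^k,vk)$, where $\varphi$ is satisfiable, $k\ge2d^2$, and $vk$ is any string of the length of a public key. A *history* is a sequence $\tau=b_1a_1\cdots b_ia_i$ with $0\le i\le d$. It is *complete* if $i=d$. A pair $(\tau,\sigma)$ is *signed* if $\sigma$ is a valid signature of $\tau$ under $vk$, or if both are empty. There are two kinds of moves:

- a *challenge* $y=(\tau,\sigma,b)$, where $(\tau,\sigma)$ is signed, $\tau$ is incomplete and $b\in\{0,1\}^d$. Its replies are the triples $(y,a,\sigma')$ such that $a\in\{0,1\}^d$ and $(\tau ba,\sigma')$ is signed;
- a *refutation*, which is a signed pair $(\tau,\sigma)$ with $\tau$ complete and rejected by the verifier. It has no replies.

**Lemma 11** *The proof game is traceable, and is easy in the Exact model.*

**Proof:** Each reply contains its move, so tracing is immediate.

The player starts from the empty history. It extends the history by $d$ challenges, tossing each $b_i$ only when it is needed. If the complete history is rejected, it submits the refutation.

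An Exact teacher does not know future challenges, so it defines a prover, which we let continue arbitrarily after an answer "Equivalent". The player loses only if this prover is accepted. Since $\varphi$ is satisfiable, this has probability at most $1/3$. In particular, every instance has a move with no replies, as the definition of a game requires. ■

The next lemma uses cryptography to turn an algorithm into short proofs of unsatisfiability. Ilango, Li and Williams [13] used this pattern against deterministic algorithms for range avoidance. That problem cannot serve here, because a fixed list of polynomially many candidates solves all its instances of a given size.

**Lemma 12** *Let the signature scheme be that of Theorem 3. If the proof game is easy in the offline-Exact model, even for a non-uniform player, then* coNP ⊆ NP/poly.

**Proof:** Let $B$ be the player. We give an Arthur–Merlin protocol for unsatisfiability, with $B$ as advice.

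On input $\varphi$, put $k=d^{\lceil3/\epsilon\rceil}$. Arthur publicly tosses the coins that generate a key $vk$, and all the coins of $B$. Merlin sends a list of replies. Arthur runs $B$ on $(\varphi,1^k,vk)$ up to its time bound. He accepts if the list supplies a legal reply to every move that $B$ makes.

Suppose that $\varphi$ is satisfiable. For every $vk$, at least $2/3$ of the coin strings make $B$ win against every offline teacher. No list is accepted for such a string. So Arthur accepts with probability at most $1/3$.

Suppose that $\varphi$ is unsatisfiable. Consider a forger that runs $B$ as follows. If a move contains a nonempty history that the signing oracle has not signed, the forger outputs that history and its signature. Otherwise it answers the challenge $(\tau,\sigma,b)$ with $a=P_\varphi(\tau b)$, and obtains a signature of $\tau ba$ from the oracle.

By induction, every history signed by the oracle follows $P_\varphi$. So none of them is complete and rejected, and any refutation by $B$ is a forgery.

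With a table of $P_\varphi$ built in, the forger has size $2^{O(d^2)}\mathrm{poly}(k)\le2^{k^\epsilon}$ for large $|\varphi|$. By Theorem 3, with probability at least $9/10$ there is no forgery, and then every move receives a legal reply. Hence an accepted list exists for at least $9/10$ of Arthur's choices.

Thus coNP ⊆ AM/poly = NP/poly. ■

**Theorem 13** *Suppose that subexponentially hard one-way functions exist and that* PH *does not collapse. Then some class is properly learnable in the Exact model but not in the offline-Exact model, even by a non-uniform learner. In particular, it has no deterministic proper Exact learner of polynomial circuit size.*

**Proof:** Take the class of the proof game and apply Lemmas 8, 11 and 12. The reduction in Lemma 8(b) applies equally to non-uniform learners, and coNP ⊆ NP/poly collapses PH [20]. A deterministic Exact learner is also an offline-Exact learner. ■

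No such class exists for unrestricted hypotheses. There one can run the offline learner of [11] with failure probability $2^{-s-2}$, and fix one coin string that works for all targets of size at most $s$.

## 6 Handling the Ordered Model

The first element of a large random set tends to precede the first element of a small one. Cohen [9] estimates sizes in this way under a random order. We need a family of sets for which it works under *every* order. The sizes must also be hidden from a player that only sees samples. We hide them in the ranks of matrices in the exponent, as in the lossy functions of Peikert and Waters [16].

Put $m=10(k+3)$. An instance of the *rank game* consists of:

- groups output by the generator on $1^k$;
- an element $[w]_1$, where $w\in\mathbb Z_p$ has binary digits $w_1,\dots,w_k$;
- an $m\times m$ matrix $[M_\lambda]_2$ for each $\lambda=(i,b,j)$ with $1\le i\le k$, $b\in\{0,1\}$ and $1\le j\le m$.

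For each $i$, the $m$ matrices with $b=w_i$ must have rank 1, and their rows together must span $\mathbb Z_p^m$. The matrices with $b\ne w_i$ must have rank $m-1$. The exponents and the generator's coins are an NP witness for these conditions.

Let $U=G_1^m$. The pairing lets anyone compute $f_\lambda([x]_1)=[M_\lambda x]_T$ on $U$. There are three kinds of moves:

- a *fiber* $(\lambda,u)$ with $u\in U$, whose replies are all $u'\in U$ with $f_\lambda(u')=f_\lambda(u)$;
- a *pair* $\{u,u'\}\subseteq U$, possibly with $u=u'$, whose replies are $u$ and $u'$;
- the *solution* $w$, which has no replies.

**Lemma 14** *The rank game is traceable, and is easy in the OExact model.*

**Proof:** To trace from $u$, submit all $2km$ fibers $(\lambda,u)$. If none is equivalent to the target, then the target is a pair containing $u$. Submit $\{u\}$, and after a counterexample $u'$ submit $\{u,u'\}$.

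The player finds each $w_i$ by repeating the following trial. For $b=0,1$ it picks $j_b$ and $u_b$ uniformly, and submits the fiber $((i,b,j_b),u_b)$. Let $v_b$ be the reply. It then submits $\{v_0,v_1\}$, and votes for the least $b$ such that $v_b$ was returned. It takes the majority of $O(\log k)$ trials for each $i$, and submits the resulting number if it is the solution.

Let $S\subseteq U$ be the teacher's ordered set. Let $P$ consist of its first $\lceil p^{m-1}/20\rceil$ elements, or of all of $S$ if there are fewer.

A map of rank $m-1$ has $p^{m-1}$ fibers of equal size. So the fiber with $b\ne w_i$ meets $P$ with probability at most $|P|/p^{m-1}\le1/10$. If $P=S$, the player therefore hears "Equivalent" in the first trial with probability at least $9/10$.

Otherwise $|P|\ge p^{m-1}/20$. Let $f_1,\dots,f_m$ be the maps with $b=w_i$. Each has $p$ fibers of equal size. Together they are injective, so $|P|\le\prod_j|f_j(P)|$. By the inequality of arithmetic and geometric means, the fiber with $b=w_i$ meets $P$ with probability

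$$\frac1m\sum_{j=1}^m\frac{|f_j(P)|}{p}\ \ge\ \Big(\frac{|P|}{p^m}\Big)^{1/m}\ \ge\ (20p)^{-1/m}\ \ge\ e^{-1/10}\ >\ \frac9{10}.$$

So with probability at least $4/5$, the fiber with $b=w_i$ meets $P$ and the other fiber misses it. In that case either the player hears "Equivalent", or $v_{w_i}$ precedes $v_{1-w_i}$ and the vote is correct. The trials are independent, so Chernoff's inequality and a union bound over $i$ finish the proof. ■

For the lower bound, let $q=\mathrm{poly}(k)$. We define two distributions on a matrix $M$ and vectors $x_1,\dots,x_q$.

- $Q_0$: pick a uniform $a\in\mathbb Z_p^m$. The rows of $M$ are independent uniform multiples of $a$. The $x_r$ are independent and uniform in $a^\perp$.
- $Q_1$: pick a uniform $x\in\mathbb Z_p^m$. The rows of $M$ are independent and uniform in $x^\perp$. The $x_r$ are independent uniform multiples of $x$.

Up to statistical distance $O(1/p)$, the rank of $M$ is 1 under $Q_0$ and $m-1$ under $Q_1$, and in both cases the $x_r$ are independent and uniform in $\ker M$. The *view* of a sample is $([M]_2,[x_1]_1,\dots,[x_q]_1)$.

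**Lemma 15** *Under SXDH, the views of $Q_0$ and $Q_1$ are computationally indistinguishable.*

**Proof:** Start from $Q_0$ and make three changes.

First, pick a uniform $x\in a^\perp$ and replace the $x_r$ by uniform multiples of $x$. This is undetectable by Theorem 4 in $G_1$ with $Y=a^\perp$. The reduction knows $a$ and produces $[M]_2$ itself.

Second, pick $x$ uniformly first, and then $a$ uniformly in $x^\perp$. Conditioned on $a,x\ne0$, both ways give a uniform pair of nonzero orthogonal vectors. So the statistical change is $O(1/p)$.

Third, replace the rows of $M$ by independent uniform vectors of $x^\perp$. This is undetectable by Theorem 4 in $G_2$ with $Y=x^\perp$. The reduction knows $x$ and produces the $[x_r]_1$ itself. The result is $Q_1$. ■

**Lemma 16** *Under SXDH, the rank game is not easy in the PExact model.*

**Proof:** Suppose that a player making at most $q=\mathrm{poly}(k)$ moves wins with probability $2/3$ against the uniform weights on $U$. Every fiber and every pair has a reply of positive weight, so the player can win only by submitting $w$.

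Generate the groups and a uniform $w$. For each $\lambda=(i,b,j)$, draw an independent view, from $Q_0$ if $b=w_i$ and from $Q_1$ otherwise. Except with probability $\mathrm{poly}(k)/p$, this gives a legal instance.

The views suffice to simulate the teacher. Answer a pair by a fair coin. Answer a fiber $(\lambda,u)$ by the coordinatewise product $u\cdot[x_r]_1$, where $[x_r]_1$ is the next unused vector in the view for $\lambda$. The simulation outputs $w$ with probability at least $2/3-o(1)$.

Now draw all $2km$ views from $Q_0$. By Lemma 15 and a hybrid argument, the simulation still outputs $w$ with probability at least $2/3-o(1)$. But the views can now be generated without knowing $w$. We have thus computed $w$ from $[w]_1$, which contradicts the Diffie–Hellman assumption in $G_1$. ■

**Theorem 17** *Under SXDH, some class is properly learnable in the OExact model but not in the PExact model.*

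**Proof:** Take the class of the rank game and apply Lemmas 8, 14 and 16. ■

## 7 Conclusions and Open Problems

The equality PExact = Exact extends to proper learning exactly when NP ⊆ BPP. Under standard assumptions, the four models that [11] proved equal form a strict hierarchy for proper learners. By Lemma 8(b), the three separations also hold when membership queries are allowed.

The assumptions of Theorems 13 and 17 are stronger than NP ⊄ BPP, which is all that Theorem 6 shows to be necessary. We do not know whether either separation follows from a worst-case assumption alone. Our classes were also built for the purpose, and it is open whether a previously studied class separates two of the models.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning* 2(4):319–342, 1988.

[2] D. Angluin. Negative results for equivalence queries. *Machine Learning* 5:121–150, 1990.

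[3] D. Angluin, T. Dohrn. The power of random counterexamples. *ALT*, 2017.

[4] D. Angluin, M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences* 50(2), 1995.

[5] D. Boneh, S. Halevi, M. Hamburg, R. Ostrovsky. Circular-secure encryption from decision Diffie–Hellman. *CRYPTO*, 2008.

[6] M. Braverman, R. Livni, Y. Mansour, S. Moran, K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[7] N. H. Bshouty. Exact learning of formulas in parallel. *Machine Learning* 26:25–41, 1997.

[8] N. H. Bshouty, J. Jackson, C. Tamon. Exploring learnability between exact and PAC. *COLT*, 2002.

[9] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences* 55(3), 1997.

[10] R. Gavaldà. On the power of equivalence queries. *EuroCOLT*, 1993.

[11] D. Gavinsky, A. Owshanko. PExact = Exact learning. *COLT*, pp. 200–209, 2004.

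[12] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins. How many queries are needed to learn? *Journal of the ACM* 43(5), 1996.

[13] R. Ilango, J. Li, R. Williams. Indistinguishability obfuscation, range avoidance, and bounded arithmetic. *STOC*, 2023.

[14] J. Köbler, W. Lindner. Oracles in $\Sigma_2^p$ are sufficient for exact learning. *ALT*, 1997.

[15] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4), 1992.

[16] C. Peikert, B. Waters. Lossy trapdoor functions and their applications. *STOC*, 2008.

[17] M. O. Rabin. Digitalized signatures and public-key functions as intractable as factorization. Technical Report MIT/LCS/TR-212, 1979.

[18] J. Rompel. One-way functions are necessary and sufficient for secure signatures. *STOC*, 1990.

[19] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing* 14(4), 1985.

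[20] C. K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science* 26, 1983.

[21] S. Zachos. Probabilistic quantifiers and games. *Journal of Computer and System Sciences* 36(3), 1988.
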